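\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{algorithm}{Algorithm}
\numberwithin{equation}{section}
\newcommand{\bJ}{\mathbf J}
\newcommand{\bT}{\mathbf T}
\newcommand{\one}{\mathbf 1}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\Is}{\mathcal I^{*}}
\newcommand{\Imean}{\mathcal I^{\mathrm{mean}}}
\newcommand{\Iz}{\mathcal I^{0}}

\title{Sharp Identification of Ranked Treatment Responses\\ in the Hyper-Rectangle Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper derives the sharp identified set for marginal treatment responses in the hyper-rectangle model of Lee and Salani\'e (2018) when treatments are ranked and leading terms need not have full rank. Tian (2025) proposes a set based on conditional means and states that it is sharp. I characterize the sharp set for every assignment rule, group of target treatments and instrument support. Under full support and a nesting condition satisfied by sequential choice models, an explicit recursion eliminates all responses outside the target group. I also determine exactly when the earlier set is sharp. Relative to the distribution of the data, it is always sharp if and only if every target has a full rank leading term. Relative to conditional means, it is always sharp if and only if the leading terms satisfy a covering condition. The results deliver sharp bounds on policy relevant and other treatment effects.
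\end{abstract}

\section{Introduction}

Many institutions sort people into several treatments by applying several criteria. A student leaves school at the first examination she fails. A defendant is acquitted, or is convicted and then considered for imprisonment. In such settings some treatments depend on only part of the criteria, since a student who fails the first examination never sits the second.

This feature makes policy evaluation difficult. Instruments reveal how the outcome under such a treatment varies with the unobservables that govern entry into it. A reform, however, may move people into that treatment according to other unobservables, and its effect is then only partially identified.

The hyper-rectangle model of \citet{LS} gives a general description of these assignment rules. Each treatment indicator is a polynomial in threshold-crossing indicators, and the marginal treatment response (MTR) is point identified if the polynomial has a leading term of full rank. \citet{Tian} studies the remaining case under the assumption that the MTRs are ranked. Theorems 4.1 and 4.2 of that paper state that a system of equalities and pairwise inequalities between conditional means describes the sharp identified set for any group of target treatments.

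That system omits two sources of information. The data reveal conditional distributions of the potential outcomes, and these limit how much an MTR can vary. In addition, the MTRs outside the target group must fit into a single ranked family, which pairwise comparisons do not guarantee. This paper incorporates both. The main idea is that, for a class of rules that I characterize exactly, one ranked family is the least dispersed for all the non-target treatments simultaneously. Only that family needs to be compared with the data.

For binary treatments, \citet{HV} express treatment parameters as averages of marginal treatment effects, and \citet{MST} bound them using first moments. \citet{HY} and \citet{Marx} use the entire outcome distribution, the latter through second-order stochastic dominance. Related restrictions appear in the data combination problems of \citet{CM} and \citet{DGM}. \citet{TBS} obtain closed-form bounds by one-dimensional optimal transport, with an extension to ordered choice. Their reduction treats each potential outcome separately, which a ranking in the spirit of \citet{Manski} prevents. In the hyper-rectangle model, \citet{KNP} compute bounds with discrete instruments and allow a ranking. Their identified set is defined by choice probabilities and first moments.

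My arguments use three classical tools. These are support functions and martingale couplings \citep{Strassen,BMM,LV}, least majorized elements \citep{Veinott,Tamir}, and the greedy algorithm of \citet{Edmonds}. The new difficulty is that a whole chain of functions must be chosen, and the dispersion of each is measured conditionally on a different set of variables.

The paper makes three contributions. First, I characterize the sharp set. Theorem \ref{th:general} applies the support function argument to an arbitrary rule and instrument support. Theorem \ref{th:nested}, the main result, gives explicit inequalities indexed by one scalar when the leading terms are nested. Theorem \ref{th:converse} shows that the construction behind it cannot be extended to any other rule.

Second, Theorem \ref{th:scope} gives necessary and sufficient conditions for the set of \citet{Tian} to be sharp. The sharpness theorems of that paper fail in general, even if the researcher observes only conditional means. In its leading example, the sharp set for the lowest treatment is strictly smaller for every data generating process that the paper allows, provided the two lowest treatments have different mean outcomes.

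Third, Theorem \ref{th:bounds} gives sharp bounds on treatment effects, in closed form for a class that includes this example. They can be strictly tighter than the intersection of the bounds obtained from the ranking and from the outcome distribution separately.

Section \ref{sec:model} sets out the model. Section \ref{sec:mtr} studies the MTRs, Section \ref{sec:effects} turns to treatment effects, and Section \ref{sec:conclusion} concludes. All proofs are in the appendix.

\section{Hyper-Rectangle Model}\label{sec:model}

\subsection{Model Basics}

The researcher knows the joint distribution of an outcome $Y$, a treatment $D\in\bT=\{1,\dots,T\}$ and an instrument $Z$. Covariates are held fixed. The potential outcomes $Y_k$ are bounded and normalized to lie in $[0,1]$, and $Y=\sum_kY_kD_k$ with $D_k=\one\{D=k\}$. The unobserved heterogeneity $V$ has density $f$ on $\Omega=(0,1)^J$. The true MTR is $m_k^\circ(v)=E[Y_k\mid V=v]$.

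For $l\subseteq\bJ=\{1,\dots,J\}$, write $V_l=(V_j)_{j\in l}$ and $E_l=E[\,\cdot\mid V_l]$, computed from regular conditional distributions. I identify a Borel function $x$ on $\Omega$ with the random variable $x(V)$. Relations between such functions hold almost surely.

\begin{assumption}[Independence]\label{a:ind}
$(Y_1,\dots,Y_T,V)$ is independent of $Z$.
\end{assumption}

\begin{assumption}[Ranked Treatment]\label{a:rank}
$m_1^\circ\le m_2^\circ\le\dots\le m_T^\circ$.
\end{assumption}

\subsection{The Determination of Treatment}

Let $Q(Z)\in(0,1)^J$ be a vector of thresholds, and let $S_j(v,q)=\one\{v_j<q_j\}$. Treatment is determined by $D_k=d_k(V,Q(Z))$, where $d_1,\dots,d_T$ are nonconstant $\{0,1\}$-valued functions of $(S_1,\dots,S_J)$ that sum to one. I call $(d_1,\dots,d_T)$ the \emph{design}. Each $d_k$ has a unique expansion
\begin{equation}\label{eq:expand}
d_k(v,q)=\sum_{l\subseteq\bJ}c_l^k\prod_{j\in l}S_j(v,q).
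\end{equation}

\begin{assumption}[Selection Primitives]\label{a:known}
The design, $Q$ and $f$ are known. The density $f$ and all its marginal densities $f_l$ are finite, positive and continuous.
\end{assumption}

\begin{assumption}[Full Support]\label{a:support}
The support of $Q(Z)$ is $[0,1]^J$.
\end{assumption}

\citet{Tian} also takes $Q$ and $f$ as given when studying the MTRs. That paper states the support condition one coordinate at a time, but the cross-derivatives that define its identified set use the joint version above.

A \emph{data generating process} (DGP) is a distribution of $(Y_1,\dots,Y_T,V,Z)$ satisfying Assumptions \ref{a:ind} and \ref{a:rank}, with the design, $Q$, $f$ and the law of $Z$ held fixed. A function is \emph{regular} if it is continuous from $\Omega$ to $(0,1)$. A DGP is regular if its MTRs are regular and $0<Y_k<1$ for all $k$. In the \emph{regular model}, which is the setting of \citet{Tian}, the true DGP and all candidates must be regular. I impose regularity only where I say so.

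\subsection{Leading Term}

\begin{definition}[Leading Term]
The leading terms of treatment $k$ are the maximal sets $l$ with $c_l^k\ne0$. They form the family $\cL_k$. The term $\bJ$ has full rank. If $\cL_k$ has only one element, it is denoted by $l_k$.
\end{definition}

\begin{definition}[Block and Cover]
A block is a nonempty set $B$ of consecutive treatments. Let $U(B)$ be the union of all leading terms of its members. Treatment $r$ covers $B$ if $U(B)\subseteq l$ for some $l\in\cL_r$.
\end{definition}

\begin{definition}[Nested Design]
The design is nested outside $K\subseteq\bT$ if every block disjoint from $K$ is covered by one of its members.
\end{definition}

If $r\in B$ covers $B$, then $\cL_r=\{U(B)\}$. Hence, in a design nested outside $K$, every $r\notin K$ has a single leading term.

\begin{example}[Three Tests]\label{ex:three}
Example 1 of \citet{Tian} has $d_1=S_2S_3$, $d_2=(1-S_1)(S_2+S_3-2S_2S_3)$, $d_3=(1-S_1)(1-S_2)(1-S_3)$ and $d_4=S_1(1-S_2S_3)$. Here $l_1=\{2,3\}$ and $l_2=l_3=l_4=\bJ$. The design is nested outside every $K$.
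\end{example}

\begin{example}[Sequential Choice]\label{ex:seq}
Let $T=J+1$, $d_k=S_k\prod_{j<k}(1-S_j)$ for $k\le J$, and $d_T=\prod_j(1-S_j)$. Then $l_k=\{1,\dots,\min(k,J)\}$. Every block is covered by its highest member, so the design is nested outside every $K$.
\end{example}

\begin{example}[Several Leading Terms]\label{ex:several}
Let $d_1=S_1S_2S_3+(1-S_1)(1-S_2)(1-S_3)$, the zero-index treatment of \citet{LS}. Add $d_2=S_1(1-S_2)$, $d_3=S_1S_2(1-S_3)$ and $d_4=1-d_1-d_2-d_3$. The leading terms of treatment 1 are the three pairs, and $l_2=\{1,2\}$. Neither treatment 1 nor treatment 2 covers the block $\{1\}$.
\end{example}

\section{Identification of Marginal Treatment Response}\label{sec:mtr}

\subsection{Three Identified Sets}

Fix a nonempty group of targets $K\subseteq\bT$. A tuple $m=(m_k)_{k\in K}$ of Borel functions from $\Omega$ to $[0,1]$ is \emph{ordered} if it is nondecreasing in $k$. The \emph{sharp set} $\Is_K$ consists of the tuples of MTRs of those DGPs that reproduce the law of $(Y,D,Z)$. The \emph{mean set} $\Imean_K$ is defined in the same way, except that the DGP need only reproduce $E[YD_k\mid Z]$ for every $k\in\bT$.

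\citet{LS} and \citet{Tian} recover conditional expectations given $V_l$ from the leading terms. The next lemma restates this fact in the form I need.

\begin{lemma}\label{lem:data}
Under Assumptions \ref{a:ind}--\ref{a:support}, a DGP with MTRs $(x_1,\dots,x_T)$ reproduces $E[YD_k\mid Z]$ if and only if $E_lx_k=E_lY_k$ for all $l\in\cL_k$. It reproduces the law of $(Y,D,Z)$ if and only if it gives $(Y_k,V_l)$ its true law for all $k\in\bT$ and $l\in\cL_k$.
\end{lemma}

The set $\Iz_K$ of \citet{Tian} consists of the ordered tuples $m$ such that, for all $k\in K$, $r\in\bT$ and $l\in\cL_r$,\footnote{The original definition also lists the equalities for the MTRs outside $K$. These do not involve $m$, and the true MTRs satisfy them.}
\begin{equation}\label{eq:tian}
E_lm_k\ge E_lY_r\quad\text{if }r\le k,\qquad E_lm_k\le E_lY_r\quad\text{if }r\ge k.
\end{equation}

Let $\cM_k$ be the set of functions $E[\tilde Y\mid V]$, where $\tilde Y$ is any outcome such that $(\tilde Y,V_l)$ has the law of $(Y_k,V_l)$ for every $l\in\cL_k$. Potential outcomes can be drawn independently given $V$, so Lemma \ref{lem:data} yields
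\begin{equation}\label{eq:joint}
\begin{aligned}
\Is_\bT&=\{x\text{ ordered}: x_k\in\cM_k\text{ for all }k\},\\
\Imean_\bT&=\{x\text{ ordered}: E_lx_k=E_lY_k\text{ for all }k\text{ and }l\in\cL_k\}.
\end{aligned}
\end{equation}
The sets for $K$ are the projections of these. In particular, $\Is_K\subseteq\Imean_K\subseteq\Iz_K$.

For random variables in $[0,1]$, write $X\preceq_lX'$ if
\[
E_lX=E_lX'\quad\text{and}\quad E_l(X-s)^+\le E_l(X'-s)^+\ \text{ for all }s\in[0,1].
\]
This is the convex order conditional on $V_l$. It implies $X\preceq_{l'}X'$ for every $l'\subseteq l$. The following lemma is the counterpart of the restriction used by \citet{Marx} and \citet{DGM}.

\begin{lemma}\label{lem:cx}
If treatment $k$ has a single leading term, then $\cM_k=\{x: x\preceq_{l_k}Y_k\}$.
\end{lemma}

\subsection{General Design}

Let $\nu$ be the law of $Q(Z)$. For a continuous function $\phi$ on $[0,1]\times\bT\times[0,1]^J$, define
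\[
\Phi_k(y,v)=\int\phi(y,k,q)\,d_k(v,q)\,\nu(dq),
\]
and let $\bar\Phi_k(\cdot,v)$ be the least concave majorant of $\Phi_k(\cdot,v)$ on $[0,1]$. Let
\[
C=\{x\in[0,1]^T:x_1\le\dots\le x_T\},\qquad C_m(v)=\{x\in C:x_k=m_k(v)\text{ for all }k\in K\}.
\]

\begin{theorem}[Sharp Set for Any Design]\label{th:general}
Under Assumptions \ref{a:ind}--\ref{a:known}, an ordered tuple $m$ belongs to $\Is_K$ if and only if, for every continuous $\phi$,
\begin{equation}\label{eq:general}
E\,\phi(Y,D,Q(Z))\le\int\max_{x\in C_m(v)}\sum_{k=1}^T\bar\Phi_k(x_k,v)\,f(v)\,dv.
\end{equation}
\end{theorem}

No support condition is needed, so the instrument may be discrete. The proof also does not use the fact that $f$ is the true density. If $f$ is unknown, the pairs $(f,m)$ that satisfy \eqref{eq:general} therefore form the joint sharp set. The drawback of \eqref{eq:general} is that it involves an infinite-dimensional family of test functions.

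\subsection{Nested Design}

To decide whether $m\in\Is_K$, one must look for MTRs outside $K$ that are ordered and are not too dispersed. For a single function, the least dispersed choice is the familiar one, which is constant wherever its bounds permit.

\begin{lemma}[Leveling]\label{lem:level}
Let $a\le b$ be functions from $\Omega$ to $[0,1]$, and let $g$ be a function of $V_l$ with $E_la\le g\le E_lb$. There is a unique function of the form $h=\max\{a,\min\{t(V_l),b\}\}$ with $E_lh=g$. Denote it by $\Lambda_l(g;a,b)$.
\begin{enumerate}[label=(\roman*)]
\item $\Lambda_l(g;a,b)$ is nondecreasing in $g$.
\item $h\preceq_lx$ for every $x$ with $a\le x\le b$ and $E_lx=g$. For $s\in[0,1]$,
\begin{equation}\label{eq:level}
E_l(h-s)^+=\max\bigl\{E_l(a-s)^+,\ g-E_l\min(b,s)\bigr\}.
\end{equation}
\item If $g$ is regular, $a$ is regular or identically $0$, and $b$ is regular or identically $1$, then $h$ has a regular version.
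\end{enumerate}
\end{lemma}

The following algorithm levels the missing responses, starting in each block from the largest leading term.

\begin{algorithm}[Leveled Completion]\label{alg}
Let the design be nested outside $K$, and let $m\in\Iz_K$.
\begin{enumerate}[label=Step \arabic*:,align=left]
\item Assign $\hat m_0=0$, $\hat m_{T+1}=1$ and $\hat m_k=m_k$ for $k\in K$. For these indices, put $H_k(s)=(\hat m_k-s)^+$.
\item Take a maximal block $B=\{i+1,\dots,i'-1\}$ of unassigned treatments and a member $r$ that covers it. Assign $\hat m_r=\Lambda_{l_r}(E_{l_r}Y_r;\hat m_i,\hat m_{i'})$, and put
\begin{equation}\label{eq:recursion}
H_r(s)=\max\Bigl\{E_{l_r}H_i(s),\ E_{l_r}\bigl[Y_r-H_{i'}(0)+H_{i'}(s)\bigr]\Bigr\}.
\end{equation}
\item Repeat Step 2 until every treatment is assigned.
\end{enumerate}
\end{algorithm}

The algorithm uses the outcome data only through conditional means. Recursion \eqref{eq:recursion} runs separately for each $s$ and does not require computing the functions $\hat m_r$.

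\begin{theorem}[Sharp Set for Nested Designs]\label{th:nested}
Let Assumptions \ref{a:ind}--\ref{a:support} hold, and let the design be nested outside $K$. For every $m\in\Iz_K$, Algorithm \ref{alg} is well defined and the following are equivalent:
\begin{enumerate}[label=(\alph*)]
\item $m\in\Is_K$;
\item $(\hat m_1,\dots,\hat m_T)\in\Is_\bT$;
\item $m_k\in\cM_k$ for all $k\in K$, and
\begin{equation}\label{eq:sharp}
H_r(s)\le E_{l_r}(Y_r-s)^+\qquad\text{for all }r\in\bT\setminus K\text{ and }s\in[0,1].
\end{equation}
\end{enumerate}
The same statement holds in the regular model.
\end{theorem}

Suppose the targets also have single leading terms, as in Examples \ref{ex:three} and \ref{ex:seq}. Lemma \ref{lem:cx} then gives
\[
\Is_K=\bigl\{m\in\Iz_K:\ E_{l_r}H_r(s)\le E_{l_r}(Y_r-s)^+\text{ for all }r\in\bT,\ s\in[0,1]\bigr\}.
\]
Thus each treatment adds one family of conditional inequalities to \eqref{eq:tian}, and these exhaust the information in the data.

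The recursion cannot be replaced by pairwise comparisons, even if they use full distributions. Take Example \ref{ex:seq} with $J=4$, $K=\{1\}$ and $V$ uniform. Let $Y_2=(1+\one\{V_3\ge1/2\})/3$ and $Y_4=Y_5=1$. Let $Y_1$ and $Y_3$ be binary with $m_1^\circ=1/3$ and $m_3^\circ=m_2^\circ$. The candidate $m_1=\frac23\one\{V_4<1/2\}$ belongs to $\cM_1$. It lies below $(1+\one\{V_4<1/2\})/3\in\cM_2$ and below $m_1+\one\{V_3\ge1/2\}/3\in\cM_3$. Yet $H_2(1/3)=1/4>1/6=E_{l_2}(Y_2-1/3)^+$, so the data reject it.

Nesting is also necessary for a completion of this kind.

\begin{theorem}[Necessity of Nesting]\label{th:converse}
Let Assumptions \ref{a:known} and \ref{a:support} hold, and suppose the design is not nested outside $K$. There are two regular DGPs that have the same MTRs on $K$ and the same $E[YD_k\mid Z]$ for all $k$, but whose sets $\Is_\bT$ are disjoint.
\end{theorem}

Any rule that completes $m$ from conditional means returns the same answer for these two DGPs. Applied to their common true MTRs on $K$, it violates the equivalence of (a) and (b) for at least one of them.

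\subsection{Sharpness of the Pairwise Set}

Say that $K$ satisfies the \emph{covering condition} if, for every $k\in K$ and every block $B$ that is disjoint from $K$ and contains $k-1$ or $k+1$, some member of $B\cup\{k\}$ covers $B$. The condition depends only on the design, and nesting outside $K$ implies it.

\begin{theorem}[Exact Conditions for Sharpness of $\Iz_K$]\label{th:scope}
Let Assumptions \ref{a:known} and \ref{a:support} hold.
\begin{enumerate}[label=(\roman*)]
\item $\Iz_K=\Is_K$ for every DGP if and only if every $k\in K$ has a full rank leading term.
\item $\Iz_K=\Imean_K$ for every DGP if and only if $K$ satisfies the covering condition.
\item If $1\in K$ and treatment 1 has no full rank leading term, then $\Is_K\subsetneq\Imean_K$ for every regular DGP with $EY_1<EY_2$.
\end{enumerate}
All three statements also hold in the regular model.
\end{theorem}

The sharpness proof of \citet{Tian} matches only the moments $E[YD_k\mid Q(Z)]$, and it takes for granted that suitable MTRs outside $K$ exist. Parts (i) and (iii) describe what the first step loses. Part (ii) says exactly when the second is valid. It is valid in Examples \ref{ex:three} and \ref{ex:seq} and whenever $K=\bT$. It fails in Example \ref{ex:several} with $K=\{2\}$, although $f$ is identified there from treatment 3.

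\section{Various Treatment Effects}\label{sec:effects}

Average, local and policy relevant treatment effects, as well as effects on the treated, have the form
\[
G(m)=\sum_{k=1}^TE[w_km_k]
\]
with known bounded weights $w_k(v)$. For instance, a reform that replaces $(d,Q)$ by $(d',Q')$ has weights $w_k(v)=d_k'(v,Q'(z))-d_k(v,Q(z))$ at $Z=z$.

Let $K_0$ be the set of treatments without a full rank leading term. Call the design \emph{separated} if each member of $K_0$ has a single leading term and no two members are consecutive. Example \ref{ex:three} is separated, and so is Example \ref{ex:seq} with three treatments. Put $m_0^\circ=0$ and $m_{T+1}^\circ=1$. In a separated design, $m_{k-1}^\circ$ and $m_{k+1}^\circ$ are known for each $k\in K_0$. For a Borel set $A\subseteq\Omega$, define
\begin{equation}\label{eq:rho}
\rho_k(A)=\min_{s\in[0,1]}E_{l_k}\Bigl[(Y_k-s)^++\one_A\min(m_{k+1}^\circ,s)-\one_{A^c}(m_{k-1}^\circ-s)^+\Bigr],
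\end{equation}
where the minimum is taken at each value of $V_{l_k}$.

\begin{theorem}[Sharp Bounds]\label{th:bounds}
Under Assumptions \ref{a:ind}--\ref{a:known}, $G(\Is_\bT)$ is a compact interval with upper endpoint
\begin{equation}\label{eq:dual}
\bar G=\inf_\phi\Bigl\{\int\max_{x\in C}\sum_k\bigl[w_k(v)x_k+\bar\Phi_k(x_k,v)\bigr]f(v)\,dv-E\,\phi(Y,D,Q(Z))\Bigr\}.
\end{equation}
If Assumption \ref{a:support} also holds and the design is separated, then for any constant $\underline w$ that bounds the weights from below,
\begin{equation}\label{eq:closed}
\bar G=\sum_{k\notin K_0}E[w_km_k^\circ]+\sum_{k\in K_0}\Bigl\{\underline w\,EY_k+\int_{\underline w}^\infty E\rho_k(\{w_k>u\})\,du\Bigr\}.
\end{equation}
The lower endpoint is minus the upper endpoint for the weights $-w_k$.
\end{theorem}

These bounds do not impose continuity of the MTRs. They remain valid in the regular model, where I do not claim that they are sharp.

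To illustrate, take Example \ref{ex:three} with $V$ uniform. Let $Y_1$ equal $0.3$ or $0.5$ with equal probability, independently of $V$. Let $m_2^\circ(v)=0.4+0.8|v_1-1/2|$, $m_3^\circ=0.8$ and $m_4^\circ=0.9$. Consider $E[Y_3-Y_1\mid D=3,Q(Z)=q]$ with $q_1=1/2$. Given $(V_2,V_3)$, the averages of $m_1$ over $\{v_1<1/2\}$ and $\{v_1\ge1/2\}$ sum to $0.8$. The ranking caps each average at $0.6$, and the distribution of $Y_1$ caps each at $0.5$. Together they cap each at $E\min(m_2^\circ,0.5)=0.4875$. The bounds are as follows.
\begin{center}
\begin{tabular}{lc}
\hline
Information used & Bounds\\
\hline
Conditional means and ranking, $\Iz_\bT$ & $[0.2,\ 0.6]$\\
Outcome distribution without ranking & $[0.3,\ 0.5]$\\
Sharp set, $\Is_\bT$ & $[0.3125,\ 0.4875]$\\
\hline
\end{tabular}
\end{center}

\section{Conclusion}\label{sec:conclusion}

This paper characterizes what the hyper-rectangle model reveals about ranked marginal treatment responses. The answer depends on how the leading terms are arranged along the ranking. A covering condition determines when pairwise inequalities exhaust the information in conditional means. A nesting condition determines when one completion, computed from those means, suffices to confront a candidate with the whole distribution of the data.

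For designs that are not nested, I have only the general characterization \eqref{eq:general} of the projection onto the targets, and the closed-form bounds require a separated design. Estimation and inference based on \eqref{eq:sharp} and \eqref{eq:closed} are left for future work.

\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma \ref{lem:data}]
For a bounded function $h$ on $\Omega$, put $F_l(q)=E[h\prod_{j\in l}S_j(V,q)]$ and
\[
F(q)=E[h\,d_k(V,q)]=\sum_lc_l^kF_l(q).
\]
These functions are continuous on $[0,1]^J$, and $F_l\equiv0$ if and only if $E_lh=0$. I claim that $F(Q(Z))=0$ almost surely if and only if $E_lh=0$ for every $l\in\cL_k$.

Sufficiency holds because every term of \eqref{eq:expand} is contained in a leading term. For necessity, Assumption \ref{a:support} and continuity give $F\equiv0$. Let $\Delta_j$ subtract from a function of $q$ its value at $q_j=0$. Then $\Delta_jF_{l'}$ equals $F_{l'}$ if $j\in l'$ and zero otherwise. For a leading term $l$, it follows that
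\[
0=\Bigl(\prod_{j\in l}\Delta_j\Bigr)F=\sum_{l'\supseteq l}c_{l'}^kF_{l'}=c_l^kF_l.
\]
This proves the claim. The first statement follows with $h=x_k-m_k^\circ$. For the second, let $h$ be the difference between the two DGPs' values of $\Pr(Y_k\le y\mid V)$, for each rational $y$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cx}]
Write $l=l_k$. Jensen's inequality gives $x\preceq_lY_k$ for every $x\in\cM_k$. Conversely, let $x\preceq_lY_k$. The conditional version of Strassen's theorem \citep[Theorem 1.4]{LV} provides random variables $(\hat X,\hat Y,\hat W)$ such that $(\hat X,\hat W)$ has the law of $(x(V),V_l)$, $(\hat Y,\hat W)$ has the law of $(Y_k,V_l)$, and $E[\hat Y\mid\hat X,\hat W]=\hat X$. Given $V=v$, draw $\tilde Y$ from the law of $\hat Y$ conditional on $(\hat X,\hat W)=(x(v),v_l)$. Then $E[\tilde Y\mid V]=x$, and $(\tilde Y,V_l)$ has the required law.
\end{proof}

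\begin{proof}[Proof of Theorem \ref{th:general}]
Let $\mathcal P$ be the set of probability measures on $[0,1]\times[0,1]^J$ whose second marginal has density $f$. It is convex and weakly compact. Call $\Psi(y,v)$ admissible if it is bounded, continuous in $y$ and Borel in $v$. Each $\Phi_k$ is admissible. For admissible $\Psi$, the map $\pi\mapsto\int\Psi\,d\pi$ is continuous on $\mathcal P$. Indeed, $v\mapsto\Psi(\cdot,v)$ belongs to $L^1(f\,dv;C[0,1])$, in which continuous maps are dense, so the functional is a uniform limit of continuous functionals.

Let $\Pi_m$ be the set of $\pi\in\mathcal P^T$ whose vector of conditional means given $v$ lies in $C_m(v)$ almost surely. It is defined by the constraints
\[
\int g(v)(y-m_k(v))\,d\pi_k=0\quad(k\in K),\qquad\int g(v)y\,d\pi_k\le\int g(v)y\,d\pi_{k+1}\quad(k<T),
\]
for all bounded Borel $g\ge0$. Hence it is convex and compact. Its elements are exactly the tuples of laws of $(Y_k,V)$ under DGPs whose MTRs on $K$ equal $m$. Under such a DGP, the law $P_\pi$ of $(Y,D,Q(Z))$ satisfies $\int\phi\,dP_\pi=\sum_k\int\Phi_k\,d\pi_k$. Thus $\{P_\pi:\pi\in\Pi_m\}$ is convex and weakly compact.

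In every DGP, the law of $(Y,D)$ given $Z$ depends only on $Q(Z)$. Therefore $m\in\Is_K$ if and only if the observed law of $(Y,D,Q(Z))$ belongs to this set. By the separation theorem, it remains to prove that, for any admissible $\Phi_1,\dots,\Phi_T$,
\begin{equation}\label{eq:support}
\max_{\pi\in\Pi_m}\sum_k\int\Phi_k\,d\pi_k=\int\max_{x\in C_m(v)}\sum_k\bar\Phi_k(x_k,v)f(v)\,dv.
\end{equation}

Jensen's inequality gives ``$\le$''. For the converse, recall that the least concave majorant of a continuous function on $[0,1]$, evaluated at $x$, is the largest expectation of the function over two-point laws with mean $x$. The maximum on the right is therefore the maximum of
\[
\sum_k\bigl[p_k\Phi_k(y_k,v)+(1-p_k)\Phi_k(y_k',v)\bigr]
\]
over $(p,y,y')\in[0,1]^{3T}$ with $(p_ky_k+(1-p_k)y_k')_k\in C_m(v)$. The feasible set is nonempty and compact. It has a closed graph as a correspondence of $m(v)$, so it is measurable in $v$. The objective is continuous in $(p,y,y')$ and Borel in $v$. Under these conditions, the measurable maximum theorem \citep[Theorem 18.19]{AB} provides a measurable maximizer. The associated two-point laws define a $\pi\in\Pi_m$ that attains the right side.
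\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:level}]
Let $\gamma(t,v_l)=E[\max\{a,\min\{t,b\}\}\mid V_l=v_l]$. As $t$ runs over $[0,1]$, it increases continuously from $E_la$ to $E_lb$. Let $t(v_l)$ be the smallest root of $\gamma(t,v_l)=g(v_l)$. It is measurable because $\{t\le u\}=\{\gamma(u,\cdot)\ge g\}$. This proves existence.

Suppose $h$ and $h'$ have levels $t$ and $t'$, and $E_lh\le E_lh'$. On $\{t\le t'\}$ we have $h\le h'$. On the $V_l$-measurable event $\{t>t'\}$ we have $h\ge h'$, so the inequality between conditional means forces $h=h'$. This proves uniqueness and (i).

For any $x$ as in (ii), we have $(x-s)^+\ge(a-s)^+$ and $(x-s)^+\ge x-\min(b,s)$. So $E_l(x-s)^+$ is at least the right side of \eqref{eq:level}. For $x=h$, the first inequality is an equality on $\{t\le s\}$, and the second is an equality on $\{t\ge s\}$. Both events are $V_l$-measurable, which proves (ii).

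For (iii), Assumption \ref{a:known} and Scheff\'e's lemma make the law of $V_{\bJ\setminus l}$ given $V_l=v_l$ continuous in total variation. Hence $E_l$ preserves regularity, $\gamma$ is jointly continuous, and a root exists at every $v_l$. Two roots at the same $v_l$ give ordered continuous functions of $v_{\bJ\setminus l}$ with the same integral against a positive density, so these functions coincide. If $v^n\to v$, every limit point of $t(v_l^n)$ is a root at $v_l$, and therefore $h(v^n)\to h(v)$. If $a$ is regular, then $h\ge a>0$. If $a\equiv0$, then $g>0$ forces $t>0$, and $h=\min(t,b)>0$. The proof that $h<1$ is symmetric.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:nested}]
I first show by induction that each step is well defined. At every stage, the assigned functions will be ordered and will satisfy $E_l\hat m_p=E_lY_p$ for all assigned $p\in\bT$ and $l\in\cL_p$. This holds initially by \eqref{eq:tian}. A step requires
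\[
E_{l_r}\hat m_i\le E_{l_r}Y_r\le E_{l_r}\hat m_{i'}.
\]
The first inequality is trivial if $i=0$, and it is part of \eqref{eq:tian} if $i\in K$. Otherwise, $i$ was assigned as the covering member of an earlier block that contained $B$. Then $l_r\subseteq l_i$, so $E_{l_r}\hat m_i=E_{l_r}Y_i\le E_{l_r}Y_r$ by Assumption \ref{a:rank}. The second inequality is symmetric. The new function lies between $\hat m_i$ and $\hat m_{i'}$ and has the correct conditional mean, which completes the induction.

The same inclusions, the tower property and \eqref{eq:level} give, again by induction,
\[
H_r(s)=E_{l_r}(\hat m_r-s)^+\qquad(r\in\bT\setminus K).
\]
Here I use the identity $\min(\hat m_{i'},s)=\hat m_{i'}-(\hat m_{i'}-s)^+$. By Lemma \ref{lem:cx}, \eqref{eq:sharp} says that $\hat m_r\in\cM_r$ for $r\notin K$. So (b) and (c) are equivalent by \eqref{eq:joint}. Clearly (b) implies (a).

Now assume (a). I claim that at every stage some $x\in\Is_\bT$ agrees with all the functions assigned so far. Initially this is (a). Suppose it holds before a step with block $B$ and covering member $r$. Write $U=l_r=U(B)$. For \emph{every} $p\in B$, replace $x_p$ by
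\[
x_p'=\Lambda_U(E_Ux_p;\hat m_i,\hat m_{i'}).
\]
This is well defined because $\hat m_i\le x_p\le\hat m_{i'}$. The new functions lie between $\hat m_i$ and $\hat m_{i'}$, and they are ordered by Lemma \ref{lem:level}(i). Lemma \ref{lem:level}(ii) gives $x_p'\preceq_Ux_p$. Since $l_p\subseteq U$,
\[
x_p'\preceq_{l_p}x_p\preceq_{l_p}Y_p.
\]
Hence $x_p'\in\cM_p$, and the new tuple belongs to $\Is_\bT$. Finally, $E_Ux_r=E_{l_r}Y_r$, so $x_r'=\hat m_r$. This proves the claim, which at the last stage is (b).

In the regular model, (a) implies (b) by the same argument, and Lemma \ref{lem:level}(iii) makes every $\hat m_r$ regular. The outcomes that realize $\hat m$ have the laws of the true $Y_k$, so they lie in $(0,1)$. The DGP in (b) is therefore regular.
\end{proof}

The next two proofs use a common perturbation. Fix a continuous function $\psi$ with compact support in $(0,1)$ such that $\int\psi=0$, $\psi\ge0$ on $(0,1/2)$, $\psi(1/2)=0$, and $\psi>0$ on $[1/4,1/3]$. For $\emptyset\ne U\subseteq W\subseteq\bJ$, let
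\[
\chi_{U,W}(v)=\frac{\lambda}{f_W(v_W)}\prod_{j\in U}\psi(v_j)\prod_{j\in W\setminus U}|\psi(v_j)|,
\]
where $\lambda>0$ is chosen so that $\max|\chi_{U,W}|=1$. This function is continuous. Integrating over a coordinate in $U\setminus l$ shows that
\begin{equation}\label{eq:chi}
E_l\chi_{U,W}=0\qquad\text{whenever }l\subseteq W\text{ and }U\not\subseteq l.
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:converse}]
Let $B$ be a block disjoint from $K$ that none of its members covers. Put $U=U(B)$ and $\chi=\chi_{U,U}$. Let $R=\{v:v_j\in[1/4,1/3]\text{ for all }j\in U\}$ and $\delta=\min_R\chi\in(0,1]$. Choose a continuous $\eta$ with $0\le\eta\le\one_R$ and $E\eta>(1-\delta/2)\Pr(V\in R)$.

In both DGPs, set $Y_r=1/4$ for $r$ below $B$ and $Y_r=3/4$ for $r$ above $B$. For $r\in B$, set $Y_r=1/2+\eta/8$ in the first DGP and $Y_r=1/2+(\eta-\chi/2)/8$ in the second. Both DGPs are regular and ranked, and they agree on $K$. By \eqref{eq:chi} and Lemma \ref{lem:data}, they have the same $E[YD_k\mid Z]$.

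Suppose $x$ belongs to both sets $\Is_\bT$. The functions $x_r$, $r\in B$, are ordered and have equal means, so they coincide. Write them as $1/2+z/8$. The law of $Y_r$ is identified, so any constant bound on $Y_r$ also bounds $x_r$. The first DGP thus gives $z\ge0$. The second gives $z\le1-\delta/2$, because $\eta-\chi/2$ is at most $1-\delta/2$ on $R$ and at most $1/2$ elsewhere.

Each $j\in U$ belongs to a leading term of a member of $B$, so
\[
E\bigl[z\,\one\{V_j\notin[1/4,1/3]\}\bigr]=E\bigl[\eta\,\one\{V_j\notin[1/4,1/3]\}\bigr]=0.
\]
Therefore $z=0$ outside $R$, and $E\eta=Ez\le(1-\delta/2)\Pr(V\in R)$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:scope}]
Each counterexample below has a regular DGP and a regular candidate, and the candidate is rejected without using regularity. The counterexamples therefore apply to both models.

\medskip\noindent\emph{Part (i).} If every $k\in K$ has a full rank leading term, both sets consist of the true tuple alone. Suppose instead that some $k\in K$ has none. Let $Y_r=r/(T+1)$ for all $r$, so that $\Is_K$ is a singleton. By \eqref{eq:chi}, replacing $m_k^\circ$ by $(k+\chi_{\bJ,\bJ}/2)/(T+1)$ gives a second element of $\Imean_K\subseteq\Iz_K$.

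\medskip\noindent\emph{Part (ii), sufficiency.} Let $m\in\Iz_K$. Run Algorithm \ref{alg} with one modification. If no member of the current block $B=\{i+1,\dots,i'-1\}$ covers it, put $U=U(B)$ and assign the whole block at once:
\[
\hat m_p=\Lambda_U(E_Um_p^\circ;\hat m_i,\hat m_{i'}),\qquad p\in B.
\]
A treatment assigned in this way never borders a later block. The ordinary steps are therefore well defined, exactly as in the proof of Theorem \ref{th:nested}.

Consider a modified step with $i\ge1$. Treatment $i$ covers $B$. This follows from the covering condition if $i\in K$, and otherwise from the fact that $i$ covered an earlier block containing $B$. Hence $E_U\hat m_i=E_Um_i^\circ\le E_Um_p^\circ$. For $i=0$, the inequality $E_U\hat m_i\le E_Um_p^\circ$ is trivial. The argument for $i'$ is symmetric, so the step is well defined.

The new functions are ordered by Lemma \ref{lem:level}(i). They satisfy $E_l\hat m_p=E_lY_p$ for $l\in\cL_p$, because $l\subseteq U$. Thus the final tuple belongs to $\Imean_\bT$ and extends $m$. In the regular model it is regular by Lemma \ref{lem:level}(iii), and the outcomes $\hat m_p(V)$ realize it.

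\medskip\noindent\emph{Part (ii), necessity.} Let $k$ and $B$ violate the covering condition. After replacing $Y$ by $1-Y$ and reversing the labels if necessary, I may assume that $B=\{i+1,\dots,k-1\}$. Put
\[
U=U(B),\qquad\chi=\chi_{U,\bJ},\qquad R=\{v:v_j<1/2\text{ for all }j\in U\},\qquad\eta=\chi\one_R.
\]
The function $\eta$ is continuous, $0\le\eta\le|\chi|$, and $E\eta>0$. For $0<\epsilon<1/(2T)$, define a regular and strictly ranked DGP by
\[
Y_r=r\epsilon+\begin{cases}0,&r\le i,\\ \eta/4,&r\in B,\\ |\chi|/4,&r=k,\\ 1/2,&r>k.\end{cases}
\]
Let $m_k=k\epsilon+(|\chi|-\chi)/4$, and give the other members of $K$ their true MTRs. The function $m_k$ lies above $Y_r$ for $r\le i$ and below $Y_r$ for $r>k$. By \eqref{eq:chi}, $E_lm_k=E_lY_k$ for every leading term $l$ of a member of $B\cup\{k\}$. Hence $m\in\Iz_K$.

Suppose $x\in\Imean_\bT$ extends $m$. On $R$ we have $x_{i+1}\le m_k=k\epsilon$. For each $j\in U$, choose $r\in B$ with a leading term that contains $j$. Then
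\[
E[x_{i+1}\one\{V_j\ge1/2\}]\le E[x_r\one\{V_j\ge1/2\}]=E[Y_r\one\{V_j\ge1/2\}]\le T\epsilon.
\]
These events and $R$ exhaust $\Omega$. So $E\eta/4\le EY_{i+1}=Ex_{i+1}\le(J+1)T\epsilon$, which fails for small $\epsilon$.

\medskip\noindent\emph{Part (iii).} Choose a closed cube $\Gamma=\prod_j[\alpha_j,\alpha_j+2\beta]\subset\Omega$ on which $m_1^\circ<m_2^\circ$. Let $\kappa_j$ be a continuous probability density that vanishes outside $[\alpha_j+\beta,\alpha_j+2\beta]$. Define the commuting operators $(\mathsf A_jg)(v)=\kappa_j(v_j)\int g\,dv_j$. For $0<\delta<\beta$, let $\zeta:\Omega\to[0,1]$ be continuous, vanish outside $\Gamma_\delta=\prod_j[\alpha_j,\alpha_j+\delta]$, and equal one on an open ball $N$. Put
\[
\xi=f^{-1}\prod_{j\in\bJ}(\mathrm{Id}-\mathsf A_j)(\zeta m_1^\circ f).
\]
Then $\int\xi f\,dv_j=0$ for every $j$, so $E_l\xi=0$ for every $l\ne\bJ$.

Expand the product. Every term other than $\zeta m_1^\circ$ is continuous, vanishes outside $\Gamma\setminus\Gamma_\delta$, and is uniformly $O(\delta)$. On $\Gamma$, both $m_1^\circ$ and $m_2^\circ-m_1^\circ$ are bounded away from zero. I can therefore fix $\delta$ so small that $0\le m_1^\circ-\xi\le m_2^\circ$, and $m_1^\circ-\xi=0$ on $N$.

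For $0<\epsilon<1$, the function $m_1=m_1^\circ-(1-\epsilon)\xi$ is regular and is at most $\epsilon$ on $N$. Moreover, $(m_1,m_2^\circ,\dots,m_T^\circ)\in\Imean_\bT$. If $m_1\in\cM_1$, the conditional Markov inequality gives $\Pr(Y_1\le2\epsilon)\ge\Pr(V\in N)/2$. Since $Y_1>0$, this fails for small $\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:bounds}]
Let $\Pi$ be the set $\Pi_m$ in the proof of Theorem \ref{th:general} with $K$ empty. The elements of $\Pi$ that reproduce the data form a nonempty compact convex set, and $G=\sum_k\int w_k(v)y\,d\pi_k$ is continuous and affine. So $G(\Is_\bT)$ is a compact interval, and
\[
\bar G=\max_{\pi\in\Pi}\inf_\phi\Bigl\{\sum_k\int(w_k(v)y+\Phi_k(y,v))\,d\pi_k-E\,\phi(Y,D,Q(Z))\Bigr\}.
\]
The expression in braces is affine and continuous in each argument, and $\Pi$ is compact and convex. Sion's minimax theorem allows the two operations to be exchanged. Equation \eqref{eq:support} then gives \eqref{eq:dual}.

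Now let the design be separated. By \eqref{eq:joint} and Lemma \ref{lem:cx}, $\Is_\bT$ is a product set. Its factor for $k\notin K_0$ is $\{m_k^\circ\}$. Fix $k\in K_0$, and write $l=l_k$, $a=m_{k-1}^\circ$, $b=m_{k+1}^\circ$ and $\rho=\rho_k$. The factor for $k$ is
\[
\mathcal C(a)=\{x:a\le x\le b,\ x\preceq_lY_k\}.
\]

\medskip\noindent\emph{Upper bound.} For $x\in\mathcal C(a)$ and $s\in[0,1]$,
\[
x\one_A\le(x-s)^++\one_A\min(b,s)-\one_{A^c}(a-s)^+.
\]
Hence $E_l[x\one_A]\le\rho(A)$. Since $w_k=\underline w+\int_{\underline w}^\infty\one\{w_k>u\}\,du$, the term in braces in \eqref{eq:closed} bounds $E[w_kx]$ from above.

\medskip\noindent\emph{Feasibility.} Let $0\le a'\le b$. I claim that $\mathcal C(a')$ is nonempty if and only if
\begin{equation}\label{eq:feasible}
E_l(a'-s)^+\le E_l(Y_k-s)^+\qquad\text{for all }s\in[0,1].
\end{equation}
Necessity is clear. For sufficiency, the case $s=0$ and $m_k^\circ\le b$ show that $\Lambda_l(E_lY_k;a',b)$ is well defined. It belongs to $\mathcal C(a')$ by \eqref{eq:level}, because
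\[
E_lY_k-E_l\min(b,s)\le E_l(m_k^\circ-s)^+\le E_l(Y_k-s)^+.
\]

\medskip\noindent\emph{Attainment on one set.} Since $\mathcal C(a)$ is nonempty, the upper bound gives $E_l[a\one_A]\le\rho(A)$. Taking $s=1$ in \eqref{eq:rho} gives $\rho(A)\le E_l[b\one_A]$. I may therefore define
\[
a'=\Lambda_l\bigl(\rho(A)+E_l[a\one_{A^c}];\ a,\ b\one_A+a\one_{A^c}\bigr).
\]
Then $a\le a'\le b$, $a'=a$ outside $A$, and $E_l[a'\one_A]=\rho(A)$. By \eqref{eq:level},
\[
E_l(a'-s)^+=\max\Bigl\{E_l(a-s)^+,\ \rho(A)-E_l\bigl[\one_A\min(b,s)-\one_{A^c}(a-s)^+\bigr]\Bigr\}.
\]
Both entries are at most $E_l(Y_k-s)^+$, the first by \eqref{eq:feasible} applied to $a$ and the second by \eqref{eq:rho}. So $\mathcal C(a')$ is a nonempty subset of $\mathcal C(a)$, and all its elements satisfy $E_l[x\one_A]=\rho(A)$.

\medskip\noindent\emph{Attainment on a chain.} The preceding step used only that $\mathcal C(a)$ is nonempty. Formula \eqref{eq:rho} involves the lower bound only outside the set considered, so replacing $a$ by $a'$ leaves $\rho(A')$ unchanged for every $A'\supseteq A$. The step can thus be repeated along any finite increasing chain of sets. This yields one $x\in\mathcal C(a)$ that attains $\rho$ on all of them.

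Apply this to the finitely many distinct sets $A_p=\{w_k>\underline w+p/n\}$, $p=0,1,\dots$, taken in increasing order of inclusion. The function $\underline w+n^{-1}\sum_p\one_{A_p}$ is within $1/n$ of $w_k$. Also, $\rho$ is nondecreasing and $\rho(\emptyset)=0$. Hence
\[
E[w_kx]+\frac1n\ \ge\ \underline w\,EY_k+\frac1n\sum_pE\rho(A_p)\ \ge\ \underline w\,EY_k+\int_{\underline w}^\infty E\rho(\{w_k>u\})\,du.
\]
Letting $n\to\infty$ and summing over $k$ proves \eqref{eq:closed}.
\end{proof}

\end{document}
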